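# On the Computational Limits of Support Recovery for Graphical Continuous Lyapunov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphical continuous Lyapunov model, the data are independent draws from the equilibrium of an Ornstein–Uhlenbeck process, and the support of the drift matrix defines a directed graph. Dettling, Drton and Kolar showed that a lasso recovers this graph when an irrepresentability constant $\rho$ is below one. We show that, in the worst case and unless NP = RP, no polynomial-time method can replace one by a larger constant.

We take the volatility matrix to be $2I_p$ and consider well-conditioned drift matrices on acyclic graphs of bounded degree. We assume a constant margin that separates the true graph from every other graph with no two-cycles and no more edges. Exhaustive search then recovers the graph from $O(\log p)$ observations. However, for every $r>1$ and $\delta>0$, the degree bound and the margin can be fixed so that directing a fraction $1/2+\delta$ of the edges correctly is NP-hard under randomized reductions, given that $\rho\le r$. This holds even when the exact covariance matrix and the true skeleton are supplied. Exact recovery is already hard for degree ten, where it takes time exponential in $p$ under the randomized exponential time hypothesis. The hard instances have specially chosen edge weights.

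## 1 Introduction

A directed graphical model is most useful when its graph can be learned from data with a reasonable amount of computation. For general Bayesian networks this is NP-hard even in the large-sample limit (Chickering et al., 2004). Gaussian models are often more benign. Undirected graphs of bounded degree can be learned in polynomial time (Misra et al., 2020). So can linear structural equation models on directed acyclic graphs (DAGs) with equal error variances (Ghoshal and Honorio, 2018; Chen et al., 2019).

Fitch (2019) and Varando and Hansen (2020) introduced Gaussian models in which the graph describes a dynamical system. The observations $X_1,\dots,X_n\in\mathbb R^p$ are independent draws from the equilibrium of an Ornstein–Uhlenbeck process with stable drift matrix $M$ and volatility matrix $C$. Their distribution is $N(0,\Sigma)$, where
$$M\Sigma+\Sigma M^\top+C=0. \tag{1.1}$$
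The graph $G(M)$ has the edge $j\to i$ when $i\ne j$ and $M_{ij}\neq0$. Throughout the paper $C=2I_p$, which is the counterpart of equal error variances.

We call a graph *simple* if it has no two-cycle, and a matrix simple if its graph is. Given a simple graph, $\Sigma$ determines $M$ (Dettling et al., 2023). Améndola et al. (2025) characterize when two DAGs define the same model and show that this can be tested in polynomial time. We study the cost of finding the graph from $\Sigma$.

### 1.1 Support Recovery beyond the Irrepresentability Condition

Let $\hat\Sigma=\frac1n\sum_iX_iX_i^\top$. The *Direct Lyapunov Lasso* minimizes
$$\tfrac12\|M\hat\Sigma+\hat\Sigma M^\top+C\|_F^2+\lambda\|M\|_1 .$$
Belaustegui et al. (2024) use a related linear program. Dettling, Drton and Kolar (2024) proved that the lasso recovers the true graph if the irrepresentability constant $\rho(M^*)$, defined in (2.2) below, is smaller than one. They also showed that this is a severe requirement. It holds uniformly near a diagonal matrix only if the diagonal entries are strictly ordered along every edge.

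One may hope that the requirement is an artifact of the $\ell_1$-penalty, and that a better algorithm needs only identifiability. We show that this hope fails as soon as $\rho$ may exceed one. Our setting is a class of well-conditioned drift matrices on DAGs of bounded degree, identifiable with a constant margin among simple graphs with no more edges. The constants of the class do not depend on $p$.

| Promise | Exhaustive search | Polynomial time |
|---|---|---|
| $\rho\le r$, with $r<1$ | exact recovery, $n=O(\log p)$ | exact recovery by the lasso, $n$ polynomial |
| $\rho\le r$, with $r>1$ | exact recovery, $n=O(\log p)$ | cannot direct a fraction $1/2+\delta$ of the edges, even with $n=\infty$ |

The last entry is our main result. It is a worst-case statement, it assumes NP ≠ RP, and the constants of the class depend on $r$ and $\delta$. Tossing a coin for each edge of the skeleton achieves the fraction $1/2$ on average.

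To our knowledge, this is the first computational lower bound for structure learning in Lyapunov models. Finding sparse solutions of general linear systems is NP-hard (Natarajan, 1995), and there are computational barriers in regression with ill-conditioned designs (Zhang et al., 2014; Gao and Aragam, 2025). Those results choose the design freely. In (1.1), the right-hand side is fixed and the whole design is generated by one matrix $\Sigma$, which for us is close to the identity. From complexity theory we borrow one-in-three satisfiability (Schaefer, 1978), the isolation of solutions (Valiant and Vazirani, 1986), and the use of list-decodable codes to protect a witness (Kumar and Sivakumar, 1999).

### 1.2 Organization of the Paper

Section 2 bounds the irrepresentability constant under weak dependence. Section 3 states the main results. Section 4 constructs a covariance matrix from a Boolean formula, so that the satisfying assignments correspond to the simple drift matrices with a prescribed number of edges. The longer proofs are in the appendices.

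### 1.3 Motivating Example

**Example 1.1.** For small $\epsilon>0$ and $t\in\{-1,1\}$, consider
$$\begin{pmatrix}-1-\epsilon^2t&\epsilon(1+t)\\ \epsilon(1-t)&-1+\epsilon^2t\end{pmatrix}.$$
The graph is $2\to1$ for $t=1$ and $1\to2$ for $t=-1$. In both cases the covariance matrix is the inverse of $\left(\begin{smallmatrix}1&-\epsilon\\-\epsilon&1\end{smallmatrix}\right)$. The pair of nodes thus stores a bit that the distribution does not reveal.

On its own, this is a failure of identifiability. Now place the pair between a parent $u$ and a child $c$. The edge can still be reversed without changing $\Sigma$, but the entry $M_{cu}$ must then move by an amount of order $\epsilon^3$. If three pairs share $u$ and $c$, their contributions add. The absence of the edge $u\to c$ becomes a linear equation in three bits. A system of such equations can determine every bit and still be hard to solve. The work lies in keeping $\Sigma$ exactly fixed while creating no other edges, and in excluding all unintended graphs.

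### 1.4 Notation

For a matrix $A$, we write $\|A\|_\infty$ for the largest absolute entry and $|||A|||_\infty$ for the largest absolute row sum. We put $|||A|||=\max\{|||A|||_\infty,|||A^\top|||_\infty\}$. This norm is submultiplicative, and $\|AB\|_\infty\le\|A\|_\infty|||B|||$. The residual of the Lyapunov equation is
$$R(M,\Sigma)=M\Sigma+\Sigma M^\top+2I .$$
Self-loops are not counted as edges. The skeleton of a graph is obtained by forgetting directions, and degrees refer to the skeleton. The true drift matrix is $M^*$, its covariance matrix is $\Sigma^*$, and its support, including the diagonal, is $S$.

## 2 Gram Matrix under Weak Dependence

Let $K$ be the commutation matrix, so that $K\operatorname{vec}(A)=\operatorname{vec}(A^\top)$. Dettling et al. (2024) compute the Hessian of the lasso loss as
$$\Gamma(\Sigma)=2(\Sigma^2\otimes I)+(\Sigma\otimes\Sigma)K+K(\Sigma\otimes\Sigma). \tag{2.1}$$
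With $\Gamma^*=\Gamma(\Sigma^*)$, the irrepresentability constant is
$$\rho(M^*)=|||\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}|||_\infty . \tag{2.2}$$
The first lemma makes their analysis near a diagonal matrix quantitative in the case of equal diagonal entries.

**Lemma 2.1.** *Let $M^*$ be simple with $|||M^*+I|||\le\eta\le1/20$. Then $M^*$ is stable, and*
$$|||\Sigma^*-I|||\le\frac{\eta}{1-\eta},\qquad |||(\Gamma^*_{SS})^{-1}|||_\infty\le1,\qquad \rho(M^*)\le1+12\eta .$$

*Proof.* Stability follows from Gershgorin's theorem. With $N=M^*+I$, equation (1.1) reads
$$\Sigma^*=I+\tfrac12(N\Sigma^*+\Sigma^*N^\top). \tag{2.3}$$
Hence $s=|||\Sigma^*-I|||$ satisfies $s\le\eta(1+s)$, which is the first bound. By (2.1),
$$\gamma:=|||\Gamma^*-\Gamma(I)|||_\infty\le4(2s+s^2)\le9\eta .$$
We have $\Gamma(I)=2I+2K$. Since $M^*$ is simple, $\Gamma(I)_{SS}$ is diagonal with entries 2 and 4. Moreover, $|||\Gamma(I)_{S^cS}|||_\infty\le2$. Therefore $|||(\Gamma^*_{SS})^{-1}|||_\infty\le1/(2-\gamma)\le1$ and $\rho(M^*)\le(2+\gamma)/(2-\gamma)\le1+12\eta$. ∎

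The second lemma is a quantitative form, near the identity, of the identifiability of simple graphs. It assumes no bound on degrees.

**Lemma 2.2.** *If $\Sigma$ is symmetric with $|||\Sigma-I|||\le1/4$ and $N$ is simple, then $\|N\|_\infty\le2\|N\Sigma+\Sigma N^\top\|_\infty$.*

*Proof.* Simplicity gives $\|N+N^\top\|_\infty\ge\|N\|_\infty$. The remaining terms $N(\Sigma-I)$ and $(\Sigma-I)N^\top$ each have entries bounded by $\|N\|_\infty/4$. ∎

## 3 Hardness of Support Recovery

Every positive definite matrix is the covariance matrix of some drift matrix on any given complete DAG. Identifiability must therefore refer to sparsity. We use a quantitative version of the principle that the sparsest representation is the true one (compare Raskutti and Uhler, 2018).

**Definition 3.1.** For $r>0$, $\Delta\in\mathbb N$ and $\kappa\in(0,1)$, let $\mathcal M_p(r,\Delta,\kappa)$ be the set of $M^*\in\mathbb R^{p\times p}$ with the following properties.

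- **(A1)** The graph $G(M^*)$ is a DAG of maximum degree at most $\Delta$.
- **(A2)** We have $|||M^*+I|||\le1/20$, and all nonzero entries of $M^*$ are at least $\kappa$ in absolute value.
- **(A3)** If $M$ is simple, has at most as many edges as $M^*$, and satisfies $\|R(M,\Sigma^*)\|_\infty\le\kappa$, then $G(M)=G(M^*)$.
- **(A4)** We have $\rho(M^*)\le r$.

By Lemma 2.1, the eigenvalues of $\Sigma^*$ lie in $[18/19,20/19]$ and $(\Gamma^*_{SS})^{-1}$ is bounded. So all the constants that enter the guarantee of Dettling et al. (2024), other than $\rho$, are favorable. We first record what is possible on this class.

**Proposition 3.2.** *Fix $r,\Delta,\kappa$. The following hold uniformly over $M^*\in\mathcal M_p(r,\Delta,\kappa)$.*

*a) If $r<1$, the Direct Lyapunov Lasso recovers $G(M^*)$ from $O(p^3)$ observations with probability $1-O(e^{-p})$.*

*b) For every $r$, exhaustive search recovers $G(M^*)$ from $O(\kappa^{-2}\log p)$ observations with probability $1-O(1/p)$. If the skeleton is given, the search requires at most $2^{\Delta p/2}$ linear programs.*

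Part a) is an instance of the theorem of Dettling et al. (2024), and part b) is routine; see Appendix D. We now state the main results. An algorithm receives the exact matrix $\Sigma^*$, with rational entries, and the skeleton of $G(M^*)$.

**Theorem 3.3.** *Let $r>1$ and $\delta\in(0,1/2)$. There are $\Delta=O(1/\delta)$ and $\kappa=\kappa(r,\delta)>0$ with the following property. Suppose that a randomized polynomial-time algorithm, for every $p$ and every rational $M^*\in\mathcal M_p(r,\Delta,\kappa)$, directs at least a fraction $1/2+\delta$ of the edges correctly with probability at least $p^{-a}$, where $a$ is a constant. Then NP = RP.*

The randomized exponential time hypothesis (rETH) asserts that, for some $\theta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\theta N})$.

**Theorem 3.4.** *Let $r>1$. There is $\kappa=\kappa(r)>0$ such that the following hold for algorithms that return $G(M^*)$ with probability at least $2/3$, for every $p$ and every rational $M^*\in\mathcal M_p(r,10,\kappa)$.*

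*a) Unless NP = RP, no such algorithm runs in polynomial time.*

*b) Under rETH, there is $c>0$ such that no such algorithm runs in time $2^{cp}$ times a polynomial in the input length.*

By Proposition 3.2b), the bound in Theorem 3.4b) is sharp up to the value of $c$.

The theorems also cover estimators that use data. Given $\Sigma^*$, one can simulate polynomially many observations, rounded to polynomially many digits, in polynomial time and with exponentially small error in total variation. Thus $O(\log p)$ observations suffice in principle, while no polynomial number suffices for an efficient estimator.

The full proofs of both theorems are in Appendix C. They proceed as follows.

*Proof (sketch).* We translate a formula into linear equations in signs $t_v$, with three signs in each equation. Section 4 constructs one matrix $\Sigma$ and a family of drift matrices $M(t)$, all of which solve (1.1) for this $\Sigma$. Each sign directs a block of $q^2$ edges, and each violated equation creates one extra edge. If the formula has a unique solution $t^*$, then $M(t^*)$ belongs to the class, and its graph reveals $t^*$. The choice $q=1$ gives Theorem 3.4. For Theorem 3.3 we take $q$ large and let almost all blocks store bits of a codeword that encodes the solution.

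## 4 Construction of the Drift Matrices

### 4.1 Cubic Systems

**Definition 4.1.** A *cubic system* has variables $t_v\in\{-1,1\}$ and constraints $k$. Each constraint contains three distinct variables, each variable lies in exactly two constraints, and two constraints share at most one variable.

An *incidence* is a pair $e=(k,v)$ with $v$ contained in $k$. We write $e\in k$ and $t_e=t_v$, and we let $\bar e$ be the other incidence of $v$. Constraint $k$ is an equation
$$\sum_{e\in k}a_et_e=b_k,\qquad a_e\in\{\pm1,\pm2\},\quad b_k\in\{-1,0\}.$$

Fix a cubic system, and choose signs $s_e\in\{-1,1\}$ with $s_{\bar e}=-s_e$. Fix an integer $q$ with $q=1$ or $q\ge3$, and a small rational $\epsilon>0$. In this section and in Appendices A and B, the constants in $O(\cdot)$ depend only on $q$. For matrices, $O(\cdot)$ refers to $|||\cdot|||$ unless another norm is shown.

The nodes form three layers.

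1. The first layer has five nodes $u_{k0},u_{k1},u_{k2},u_{k3},w_k$ for each constraint $k$.
2. The second layer has a block $P_v\cup Q_v$, with $|P_v|=|Q_v|=q$, for each variable $v$.
3. The third layer has one node $c_k$ for each constraint $k$.

The next lemma joins one layer to the preceding ones.

**Lemma 4.2.** *Let $\Sigma_0$ and $\Psi$ be positive definite. Suppose that $R(M_0,\Sigma_0)=0$ and $A\Psi+\Psi A^\top=-2(I+FF^\top)$. Then*
$$M=\begin{pmatrix}M_0&0\\FM_0-AF+2F\Sigma_0^{-1}&A\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\Sigma_0&\Sigma_0F^\top\\F\Sigma_0&F\Sigma_0F^\top+\Psi\end{pmatrix}$$
*satisfy $R(M,\Sigma)=0$, and $\Sigma$ is positive definite.*

*Proof.* The Schur complement of $\Sigma_0$ in $\Sigma$ is $\Psi$. Moreover,
$$M\Sigma=\begin{pmatrix}M_0\Sigma_0&M_0\Sigma_0F^\top\\FM_0\Sigma_0+2F&FM_0\Sigma_0F^\top+2FF^\top+A\Psi\end{pmatrix}.$$
Adding the transpose and using $M_0\Sigma_0+\Sigma_0M_0^\top=-2I$ gives $-2I$. ∎

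### 4.2 The First Two Layers

Let $z=(3,3^2,\dots,3^q)^\top$ and $H=I-2zz^\top/\|z\|_2^2$. The matrix $H$ is rational, symmetric and orthogonal, and it has no zero entry. On each block $P_v\cup Q_v$, put
$$T=\begin{pmatrix}0&H\\H&0\end{pmatrix},\qquad J=\begin{pmatrix}0&H\\-H&0\end{pmatrix}.$$
Let $A(t)$ be the block diagonal matrix on the second layer with blocks
$$(-I+\epsilon t_vJ)(I-\epsilon T)=\begin{pmatrix}-(1+\epsilon^2t_v)I&\epsilon(1+t_v)H\\ \epsilon(1-t_v)H&-(1-\epsilon^2t_v)I\end{pmatrix}. \tag{4.1}$$
All $q^2$ edges of the block point from $Q_v$ to $P_v$ if $t_v=1$, and from $P_v$ to $Q_v$ if $t_v=-1$. We also write $T$ for the block diagonal matrix with blocks $T$.

Let $\iota=(1,0,\dots,0)^\top\in\mathbb R^q$. For an incidence $e=(k,v)$, let $y_e$ be the vector on the second layer that equals $(\iota,s_eH\iota)$ on $P_v\cup Q_v$ and vanishes elsewhere. These vectors are mutually orthogonal, and
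$$\|y_e\|_2^2=2,\qquad Ty_e=s_ey_e,\qquad Jy_e=s_ey_{\bar e}. \tag{4.2}$$
The vectors $y_e$ and $y_{\bar e}$ have the same support, which has $q+1$ nodes.

On the first layer, assign to the three incidences $e\in k$ the vectors $h_e$ that equal
$$(1,1,-1,0),\qquad(1,0,1,-1),\qquad(1,-1,0,1) \tag{4.3}$$
on $(u_{k0},\dots,u_{k3})$ and vanish elsewhere. Let $g_k$ be the indicator vector of $\{u_{k1},u_{k2},u_{k3},w_k\}$. All the vectors $h_e$ and $g_k$ are mutually orthogonal, and $\|h_e\|_2^2=3$. Define
$$B=\epsilon\sum_ey_eh_e^\top,\qquad \Psi=(I-\epsilon T)^{-1}(I+BB^\top).$$

The matrix $BB^\top$ is $6\epsilon^2$ times the orthogonal projection onto the span of the $y_e$. It is block diagonal and, by (4.2), commutes with $T$ and $J$. Hence $\Psi$ is positive definite. On each block we have $A(t)\Psi=(-I+\epsilon t_vJ)(I+BB^\top)$, and since $J$ is skew-symmetric,
$$A(t)\Psi+\Psi A(t)^\top=-2(I+BB^\top).$$
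Lemma 4.2, applied with $M_0=-I$, $\Sigma_0=I$ and $F=B$, gives
$$\tilde M(t)=\begin{pmatrix}-I&0\\(I-A(t))B&A(t)\end{pmatrix},\qquad
\tilde\Sigma=\begin{pmatrix}I&B^\top\\B&BB^\top+\Psi\end{pmatrix}.$$

### 4.3 The Third Layer

Put $\mu=1+6\epsilon^2$ and $\omega_e=(1-\epsilon s_e)/\mu$. For $e\in k$, define
$$\xi_e=\frac{\epsilon a_es_e}{\mu\omega_e},\qquad
\eta_e=\epsilon\xi_e\,\frac{(2-\mu)\omega_{\bar e}-1}{1+6\epsilon^2\omega_{\bar e}},\qquad
\zeta_e=\frac{\epsilon^3b_k}{3(1+6\epsilon^2\omega_e)} . \tag{4.4}$$
Let $F$ be the matrix whose row $c_k$ is the transpose of
$$f_k=\epsilon g_k+\sum_{e\in k}\big(\xi_ey_{\bar e}+\eta_eh_{\bar e}+\zeta_eh_e\big),$$
where all vectors are extended by zeros to the first two layers. The coefficient $\eta_e$ is chosen to cancel unwanted edges, and $\zeta_e$ supplies the right-hand side $b_k$.

Apply Lemma 4.2 again, with $(M_0,\Sigma_0)=(\tilde M(t),\tilde\Sigma)$ and with $(-I,\,I+FF^\top)$ in place of $(A,\Psi)$. Call the resulting matrices $M(t)$ and $\Sigma$. The matrix $\Sigma$ is rational, can be computed in polynomial time, and *does not depend on $t$*. We have
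$$R(M(t),\Sigma)=0\qquad\text{for every sign vector }t. \tag{4.5}$$

### 4.4 Sparse Solutions of the Lyapunov Equation

Let $D(t)$ be the $p\times p$ matrix whose nonzero parts are:

- the matrix $\sum_ey_eh_e^\top$, from the first layer to the second;
- the matrix $(T+t_vJ)/2$ on the block of $v$;
- the vector $g_k+\sum_{e\in k}a_es_ey_{\bar e}$ in row $c_k$.

The matrix $W=D(t)+D(t)^\top$ does not depend on $t$. Let $\mathcal G$ be its undirected graph, so that $G(D(t))$ is an acyclic orientation of $\mathcal G$. The nodes $u_{k0}$ and $c_k$ are not adjacent in $\mathcal G$.

The degree of $c_k$ is $3q+7$, and no degree is larger. A system with $m$ constraints has $3m/2$ variables, and then
$$p=(6+3q)m,\qquad |E(\mathcal G)|=\tfrac{3m}{2}(q^2+8q+8)+4m . \tag{4.6}$$

**Proposition 4.3.** *There is $\epsilon_0(q)>0$ such that the following hold for $\epsilon\le\epsilon_0(q)$ and all $t$.*

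*a) We have $M(t)=-I+2\epsilon D(t)+O(\epsilon^2)$ and $\Sigma=I+\epsilon W+O(\epsilon^2)$.*

*b) The off-diagonal supports of $M(t)$ and $D(t)$ agree, except at the entries*
$$M(t)_{c_k,u_{k0}}=2\epsilon^3\Big(b_k-\sum_{e\in k}a_et_e\Big). \tag{4.7}$$

So $M(t)$ has skeleton $\mathcal G$ exactly when $t$ solves the system. The converse holds in a robust form, for competitors that may be cyclic and may have any skeleton and any weights.

**Proposition 4.4.** *There is $\epsilon_0(q)>0$ such that the following holds for $\epsilon\le\epsilon_0(q)$. If $M$ is simple, has at most $|E(\mathcal G)|$ edges, and satisfies $\|R(M,\Sigma)\|_\infty\le\epsilon^3/2$, then $G(M)=G(M(t))$ for a solution $t$ of the cubic system.*

The propositions are proved in Appendices A and B.

**Corollary 4.5.** *For $r>1$ and $q$ as above, there is a rational $\epsilon=\epsilon(q,r)>0$ such that $M(t^*)\in\mathcal M_p(r,3q+7,\epsilon^3/2)$ whenever $t^*$ is the only solution of a cubic system.*

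*Proof.* The nonzero entries of $D(t^*)$ are bounded away from zero in terms of $q$. Proposition 4.3 thus gives (A1) and (A2) for small $\epsilon$. Proposition 4.4 gives (A3). Since $|||M(t^*)+I|||=O(\epsilon)$, Lemma 2.1 gives (A4). ∎

Without the promise of uniqueness, the reduction is deterministic.

**Corollary 4.6.** *Given a rational positive definite $\Sigma$ and an integer $d_0$, it is NP-complete to decide whether $R(M,\Sigma)=0$ has a simple solution $M$ with at most $d_0$ edges. The same holds for solutions whose graph is a DAG.*

*Proof.* A support is a certificate, since the equation is linear in $M$. For hardness, apply Lemma C.1 and Propositions 4.3 and 4.4 with $q=1$ and $d_0=|E(\mathcal G)|$. ∎

**Remark 4.7.** The reversals in (4.1) differ from the super-covered edge flips of Améndola et al. (2025), which preserve an entire model. Ours preserve one covariance matrix, and in general they create further edges. Indeed, for $q\ge3$ no edge $i\to j$ of $G(D(t))$ satisfies $\mathrm{pa}(j)=\mathrm{pa}(i)\cup\{i\}$, so no edge is super-covered. By their Theorem 3.7, no other DAG defines the same model.

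## 5 Conclusion

For the Direct Lyapunov Lasso, the value $\rho=1$ appears as the limit of a particular convex method. We showed that, unless NP = RP, it is also the limit of all polynomial-time methods over the class of Definition 3.1. Below that value the graph can be recovered exactly. Above it, and for suitable constants, an efficient method cannot be guaranteed to direct the edges better than by guessing, although $O(\log p)$ observations determine them. Lyapunov models with equal volatilities thus behave differently from structural equation models with equal error variances.

Three questions remain open. First, our results do not cover the boundary case $r=1$. Second, the hard weights satisfy exact algebraic relations, so we make no claim about generic or random weights. In particular, there is no conflict with the useful performance that Dettling et al. (2024) observed in simulations. Third, condition (A3) compares the truth with simple graphs only, and we do not know whether the hardness persists when the margin must hold against all graphs with two-cycles.

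## Appendix A: Support of the Constructed Drift Matrices

*Proof of Proposition 4.3.* Write $A=A(t)$. The diagonal blocks of $M(t)$ are $-I$, $A$ and $-I$, and (4.1) shows that they have the asserted form.

The block from the first layer to the second is $\epsilon\sum_e(I-A)y_eh_e^\top$. By (4.2), the vector $(I-A)y_e$ lies in the span of $y_e$ and $y_{\bar e}$, and it equals $2y_e+O(\epsilon)$. For small $\epsilon$ it therefore has the same support as $y_e$. The matrices $y_eh_e^\top$ have disjoint supports, so this block is also as asserted.

It remains to compute row $c_k$ on the first two layers. By Lemma 4.2, it is the transpose of $\mathcal L(f_k)$, where
$$\mathcal L(f)=(\tilde M(t)^\top+I+2\tilde\Sigma^{-1})f .$$
Split $f=(f^{(1)},f^{(2)})$ by layers. Block inversion gives
$$\tilde\Sigma^{-1}f=\Big(f^{(1)}-B^\top\Psi^{-1}(f^{(2)}-Bf^{(1)}),\ \ \Psi^{-1}(f^{(2)}-Bf^{(1)})\Big).$$
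Hence $\mathcal L(f)=(m^{(1)},m^{(2)})$ with
$$m^{(2)}=(A^\top+I)f^{(2)}+2\Psi^{-1}(f^{(2)}-Bf^{(1)}),\qquad m^{(1)}=2f^{(1)}+B^\top(2f^{(2)}-m^{(2)}). \tag{A.1}$$
The definitions and (4.2) give
$$Bg_k=0,\qquad Bh_e=3\epsilon y_e,\qquad B^\top y_e=2\epsilon h_e,\qquad \Psi^{-1}y_e=\omega_ey_e,$$
$$A^\top y_{\bar e}=-\mu\omega_{\bar e}\,y_{\bar e}+\epsilon t_es_e\mu\omega_e\,y_e .$$

In particular, $\mathcal L(\epsilon g_k)=2\epsilon g_k$. Next take $f^{(1)}=\eta_eh_{\bar e}+\zeta_eh_e$ and $f^{(2)}=\xi_ey_{\bar e}$. Then (A.1) yields $m^{(2)}=\phi_ey_{\bar e}+\chi_ey_e$, where
$$\phi_e=\big(1+(2-\mu)\omega_{\bar e}\big)\xi_e-6\epsilon\omega_{\bar e}\eta_e,\qquad \chi_e=\epsilon^2a_et_e-6\epsilon\omega_e\zeta_e .$$
It also yields
$$m^{(1)}=2\big(\eta_e+\epsilon(2\xi_e-\phi_e)\big)h_{\bar e}+2(\zeta_e-\epsilon\chi_e)h_e .$$
By (4.4), the two coefficients simplify to
$$\eta_e+\epsilon(2\xi_e-\phi_e)=(1+6\epsilon^2\omega_{\bar e})\eta_e-\epsilon\xi_e\big((2-\mu)\omega_{\bar e}-1\big)=0,$$
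$$\zeta_e-\epsilon\chi_e=(1+6\epsilon^2\omega_e)\zeta_e-\epsilon^3a_et_e=\epsilon^3(b_k/3-a_et_e).$$
Summing over $e\in k$, we obtain the exact formula
$$\mathcal L(f_k)=2\epsilon g_k+\sum_{e\in k}\Big(\phi_ey_{\bar e}+\chi_ey_e+2\epsilon^3\big(b_k/3-a_et_e\big)h_e\Big). \tag{A.2}$$

Here $\phi_e=2\epsilon a_es_e+O(\epsilon^2)$ and $\chi_e=O(\epsilon^2)$. At the node $u_{k0}$, the vector $g_k$ vanishes and each $h_e$ equals one, which gives (4.7). At all other nodes, (A.2) has the same support as row $c_k$ of $D(t)$ when $\epsilon$ is small. This proves b).

Every row and column of $M(t)$ has $O(1)$ nonzero entries, so the entrywise estimates give the expansion of $M(t)$ in a). Lemma 2.1 now gives $\Sigma-I=O(\epsilon)$, and (2.3) gives the expansion of $\Sigma$. ∎

## Appendix B: Identifiability Margin

We first show that the choice of $H$ prevents a block from being reversed only in part.

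**Lemma B.1.** *Let $x\in\{0,1\}^{q\times q}$. Suppose that both $x$ and $x^\top$ satisfy*
$$\sum_{l=1}^qH_{il}H_{jl}(x_{il}+x_{jl})=0\qquad\text{for all }i\ne j .$$
*Then all entries of $x$ are equal.*

*Proof.* The case $q=1$ is trivial, so let $q\ge3$. For $i\neq j$,
$$H_{il}H_{jl}=\frac{4z_iz_j}{\|z\|_2^4}\Big(z_l^2-\tfrac12\|z\|_2^2\,\mathbf 1\{l\in\{i,j\}\}\Big).$$
With $\nu_l=x_{il}+x_{jl}$, the equation becomes $\sum_l9^l(2\nu_l-\nu_i-\nu_j)=0$. The coefficients of the powers of 9 are integers in $[-4,4]$, so they all vanish. Thus $x_{il}+x_{jl}$ does not depend on $l$.

For distinct $i,j,j'$, we have
$$2x_{il}=(x_{il}+x_{jl})+(x_{il}+x_{j'l})-(x_{jl}+x_{j'l}).$$
Hence each row of $x$ is constant. The same argument applies to $x^\top$. ∎

*Proof of Proposition 4.4.* Write $R=R(M,\Sigma)$. The three steps use the Lyapunov equation at orders $\epsilon$, $\epsilon^2$ and $\epsilon^3$.

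**Step 1: The skeleton of $M$ is $\mathcal G$.** The matrix $N=M+I$ is simple and satisfies
$$N\Sigma+\Sigma N^\top=R+2(\Sigma-I).$$
Lemma 2.2 gives $\|N\|_\infty=O(\epsilon)$. Inserting this bound and Proposition 4.3a) into the same equation, we find
$$\|N+N^\top-2\epsilon W\|_\infty=O(\epsilon^2).$$
For small $\epsilon$, every edge of $\mathcal G$ must therefore appear in $G(M)$ in some direction. As $M$ has at most $|E(\mathcal G)|$ edges, $G(M)$ is an orientation of $\mathcal G$. Put $D_{ij}=W_{ij}$ if $j\to i$ is in $G(M)$, and $D_{ij}=0$ otherwise. Then $\|N-2\epsilon D\|_\infty=O(\epsilon^2)$.

**Step 2: We have $D=D(t)$ for some $t$.** We compare with the sign vector $\mathbf 1=(1,\dots,1)$. Let $Y=M-M(\mathbf 1)$ and $Z=D-D(\mathbf 1)$. Then $\|Y-2\epsilon Z\|_\infty=O(\epsilon^2)$, and (4.5) gives $Y\Sigma+\Sigma Y^\top=R$.

Let $i\ne j$ be nonadjacent in $\mathcal G$. By Step 1 and Proposition 4.3b), the entries $Y_{ij}$ and $Y_{ji}$ are $O(\epsilon^3)$. Hence
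$$R_{ij}=2\epsilon^2(ZW+WZ^\top)_{ij}+O(\epsilon^3),$$
and so $(ZW+WZ^\top)_{ij}=O(\epsilon)$. This number is an integer multiple of $\|z\|_2^{-4}$, so it vanishes for small $\epsilon$.

Define
$$\sigma_{li}=\mathbf 1\{l\to i\text{ in }G(M)\}-\mathbf 1\{l\to i\text{ in }G(D(\mathbf 1))\}.$$
Since $Z_{il}=W_{il}\sigma_{li}$, we have shown that
$$\sum_lW_{il}W_{jl}(\sigma_{li}+\sigma_{lj})=0\qquad\text{for all nonadjacent }i\ne j. \tag{B.1}$$
The sum runs over the common neighbors of $i$ and $j$. Call an edge *reversed* if its directions in $G(M)$ and $G(D(\mathbf 1))$ differ. Only reversed edges contribute to (B.1). We apply this equation four times.

(i) Take $i=w_k$, and let $j$ be any other neighbor of $c_k$. The only common neighbor is $l=c_k$, and $\sigma_{li},\sigma_{lj}\ge0$. Both must vanish. So no edge at the third layer is reversed.

(ii) Take distinct $i,j\in\{u_{k1},u_{k2},u_{k3}\}$. By (4.3), exactly one vector $h_e$ is nonzero at both nodes, and the product of its two entries is $-1$. The common neighbors are $c_k$, which does not contribute by (i), and the nodes $l$ in the support of $y_e$. For these nodes, $W_{il}W_{jl}=-(y_e)_l^2<0$ and $\sigma_{li},\sigma_{lj}\ge0$. So all terms vanish. The three choices of $\{i,j\}$ cover all edges from $u_{k1},u_{k2},u_{k3}$ to the second layer, and none of them is reversed.

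(iii) Take distinct incidences $e,e'\in k$. Let $i$ lie in the support of $y_e$, and $j$ in the support of $y_{e'}$. The two variables share only the constraint $k$. By (i) and (ii), only $l=u_{k0}$ can contribute to (B.1). Since $\sigma_{li},\sigma_{lj}\le0$, both vanish. So no edge at the first layer is reversed.

(iv) Only edges inside the blocks remain. For $i\in P_v$ and $l\in Q_v$, let $x_{il}$ indicate whether the edge between them is reversed. Then $\sigma_{li}=-x_{il}$ and $\sigma_{il}=x_{il}$. Equation (B.1) for pairs in $P_v$ and for pairs in $Q_v$ is exactly the hypothesis of Lemma B.1. Each block is therefore reversed entirely or not at all, which proves the claim.

**Step 3: The vector $t$ solves the system.** The edges of $M-M(t)$ are among those of $D(t)$ and the edges $u_{k0}\to c_k$. This matrix is therefore simple. By (4.5) and Lemma 2.2,
$$\|M-M(t)\|_\infty\le2\|R\|_\infty\le\epsilon^3 .$$
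Step 1 gives $M_{c_k,u_{k0}}=0$. By (4.7), the integer $b_k-\sum_{e\in k}a_et_e$ has absolute value at most $1/2$, so it is zero. Thus $t$ is a solution, and $G(M)=G(D(t))=G(M(t))$. ∎

## Appendix C: Proofs of the Hardness Results

### C.1 From Formulas to Cubic Systems

We may assume that every variable of a 3-CNF formula occurs in some clause, by adding tautological clauses if necessary. Repeated literals are allowed. We identify true with $1$ and false with $-1$.

**Lemma C.1.** *A 3-CNF formula with $m$ clauses can be converted in polynomial time into a cubic system with $48m$ constraints, whose solutions are in bijection with the satisfying assignments. Each Boolean variable is represented by a variable of the system. Moreover, one can add six variables that are forced to equal any chosen variable, while preserving the cubic form and the bijection.*

*Proof.* Replace a clause $\ell_1\vee\ell_2\vee\ell_3$ by the requirement that exactly one literal be true in each of the triples
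$$(\ell_1,o_1,o_2),\qquad(\ell_2,o_1,o_3),\qquad(o_2,o_3,o_4),\qquad(o_1,\neg\ell_3,o_5),$$
where $o_1,\dots,o_5$ are new variables. For any values of $\ell_1$ and $\ell_2$, the first three triples have a unique solution, in which $o_1=\neg(\ell_1\vee\ell_2)$. The fourth can then be satisfied exactly when the clause is true, and it determines $o_5$.

Each triple involves three distinct variables and is an equation $\pm t_1\pm t_2\pm t_3=-1$. List every triple three times, so that each variable has at least three occurrences.

We now build a 3-regular graph without multiple edges. Its vertices are the constraints of the system, and its edges are the variables. There is one vertex for each of the $12m$ triples. For each Boolean variable, form a cycle with one vertex per occurrence, and join that vertex to the triple in which the occurrence lies. Each of the $36m$ cycle vertices carries the equation $t_1+t_2-2t_3=0$, which forces its three variables to agree. This is the required system.

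For the last claim, replace the chosen edge $kk'$ by four new vertices $k_1,\dots,k_4$ and the seven edges
$$kk_1,\quad k_1k_2,\quad k_1k_3,\quad k_2k_3,\quad k_2k_4,\quad k_3k_4,\quad k_4k'.$$
Give each new vertex the equation $t_1+t_2-2t_3=0$. All seven variables must then agree. ∎

### C.2 Results from Complexity Theory

We use four known results.

- **(F1)** Suppose that a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every 3-CNF formula that has exactly one. Then NP = RP (Valiant and Vazirani, 1986).
- **(F2)** Suppose that, for every $\theta>0$, satisfiability of 3-CNF formulas with $N$ variables and at most one satisfying assignment can be decided in randomized time $O(2^{\theta N})$. Then rETH fails (Calabro et al., 2008).
- **(F3)** For every $\theta>0$ there is $K_\theta$ with the following property. A 3-CNF formula on $N$ variables can be rewritten, in time $2^{\theta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\theta N}$ 3-CNF formulas in the same variables, each with at most $K_\theta N$ clauses (Impagliazzo et al., 2001).
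- **(F4)** For every fixed $\gamma>0$ there are maps $\mathrm{Enc}:\{-1,1\}^N\to\{-1,1\}^L$, with $L$ polynomial in $N$, that can be computed in polynomial time and list decoded in polynomial time. That is, given a word, one can list all $x$ for which $\mathrm{Enc}(x)$ agrees with it in at least $(1/2+\gamma)L$ positions (Guruswami and Sudan, 2000).

In the reductions below, a recovery algorithm is stopped when it exceeds its time bound, and every candidate assignment is checked against the formula. Its behavior on inputs outside the class is therefore immaterial.

### C.3 Exact Recovery

*Proof of Theorem 3.4.* Take $q=1$, let $\epsilon$ be as in Corollary 4.5, and put $\kappa=\epsilon^3/2$. Given a formula with $m$ clauses, construct the system of Lemma C.1 and compute $\Sigma$ and $\mathcal G$. By (4.6), $p=432m$.

If the formula has exactly one satisfying assignment, the system has a unique solution $t^*$. Then $\Sigma$ and $\mathcal G$ are the covariance matrix and the skeleton of $M(t^*)\in\mathcal M_p(r,10,\kappa)$. The graph of $M(t^*)$ displays $t^*$, and hence the assignment. Part a) follows from (F1).

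For b), suppose that an algorithm with the stated running time exists for every $c>0$. Fix $\theta>0$ and apply (F3) to a formula with at most one satisfying assignment. Each resulting formula also has at most one, and it leads to an instance with $p\le432(K_\theta+1)N$. Choose $c$ so that $cp\le\theta N$, and run the algorithm on all these instances. This decides the original formula in time $2^{2\theta N}\mathrm{poly}(N)$. Since $\theta$ is arbitrary, (F2) contradicts rETH. ∎

### C.4 Approximate Recovery

*Proof of Theorem 3.3.* Choose $q\ge3$, of order $1/\delta$, such that
$$q^2\ge(1-\delta/4)(q^2+8q+11).$$
Let $\epsilon$ be as in Corollary 4.5, and put $\Delta=3q+7$ and $\kappa=\epsilon^3/2$. Take the code from (F4) with $\gamma=\delta/2$.

Let $\varphi$ be a 3-CNF formula with a unique satisfying assignment $x^*$. Build a circuit of fan-in two that computes $\mathrm{Enc}(x)$. Add to $\varphi$ one variable for each gate, together with the clauses that define this gate. The new formula again has a unique satisfying assignment, and $L$ of its variables take the values $\mathrm{Enc}(x^*)_1,\dots,\mathrm{Enc}(x^*)_L$.

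Convert it into a cubic system, with $N_0$ variables say. Put $J_0=\lceil N_0/\delta\rceil$, and use the last part of Lemma C.1 to add $6J_0$ copies of each of the $L$ code bits. The final system has a unique solution $t^*$ and at most $6J_0L(1+\delta/6)$ variables. Compute $\Sigma$ and $\mathcal G$ for this system. All of this takes polynomial time, and $M(t^*)\in\mathcal M_p(r,\Delta,\kappa)$ by Corollary 4.5.

Call an edge a *code edge* if it lies inside the block of one of the added copies. There are $6J_0Lq^2$ code edges. By (4.6), $\mathcal G$ has at most $q^2+8q+11$ edges per variable. The fraction of code edges is therefore at least
$$\frac{1-\delta/4}{1+\delta/6}\ge1-\frac\delta2 .$$
Consequently, an orientation that is correct on a fraction $1/2+\delta$ of all edges is correct on at least a fraction $1/2+\delta/2$ of the code edges.

Arrange the code edges in an array with $6J_0q^2$ rows and $L$ columns, where column $l$ holds the edges that belong to copies of bit $l$. By (4.1), the direction assigned to an edge is a guess for its bit. Each row is thus a word in $\{-1,1\}^L$. By averaging, some row agrees with $\mathrm{Enc}(x^*)$ in at least $(1/2+\delta/2)L$ positions. List decoding all rows and testing the candidates finds $x^*$.

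One run of the assumed algorithm therefore yields $x^*$ with probability at least $p^{-a}$. After $\lceil p^a\rceil$ independent runs, the probability is at least $1/2$. By (F1), NP = RP. ∎

## Appendix D: Guarantees for Support Recovery

*Proof of Proposition 3.2.* a) The consistency theorem of Dettling et al. (2024) has the following consequence. If $\rho(M^*)\le r<1$, then the lasso with a suitable $\lambda$ recovers the signed support with probability $1-O(e^{-p})$, provided that
$$n\ge K_0\,|S|\,p\,\max\{1,\|C\|_F^2\}.$$
Here $K_0$ depends only on $r$, on a lower bound for the nonzero entries of $M^*$, and on upper bounds for $\|M^*\|_\infty$, the spectral norm of $\Sigma^*$, and $|||(\Gamma^*_{SS})^{-1}|||_\infty$. Condition (A2) and Lemma 2.1 supply these bounds. Finally, $|S|\le(1+\Delta/2)p$ and $\|C\|_F^2=4p$.

b) Let $\hat M$ have the fewest edges among all simple matrices with
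$$|||M|||_\infty\le2,\qquad\|R(M,\hat\Sigma)\|_\infty\le\kappa/2 .$$
For each simple graph, feasibility is decided by a linear program. Suppose that $\|\hat\Sigma-\Sigma^*\|_\infty\le\kappa/8$. Then $\|R(M,\hat\Sigma)-R(M,\Sigma^*)\|_\infty\le\kappa/2$ whenever $|||M|||_\infty\le2$. Hence $M^*$ is feasible, $\hat M$ has at most as many edges as $M^*$, and $\|R(\hat M,\Sigma^*)\|_\infty\le\kappa$. By (A3), $G(\hat M)=G(M^*)$.

Since $\Sigma^*_{ii}\le20/19$, Lemma 1 of Ravikumar et al. (2011) and a union bound give
$$\mathbb P\big(\|\hat\Sigma-\Sigma^*\|_\infty>\kappa/8\big)\le4p^2e^{-c_0n\kappa^2}$$
for a universal constant $c_0>0$. This proves the bound on the sample size. If the skeleton is known, the same argument applies to a search over its at most $2^{\Delta p/2}$ orientations. ∎
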